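# Deterministic derivative-free search for second-order points: nearly matching complexity bounds and the limits of decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many exact function values a deterministic method needs to find a point of $\mathbb R^n$ with gradient norm at most $\varepsilon_{\rm C}$ and no Hessian eigenvalue below $-\varepsilon_{\rm E}$. The objective has initial gap at most $\Delta$, its Hessian is $L$-Lipschitz in the Schatten $p$-norm, and $\varepsilon_{\rm E}\le\sqrt{L\varepsilon_{\rm C}}$. Our lower bounds also require $\varepsilon_{\rm E}$ to be small enough and $n$ to be at least polylogarithmic in $\Delta L^2\varepsilon_{\rm E}^{-3}$. For $p\ge2$, which includes the usual operator norm, the complexity is $\Theta(n^2\Delta L^2\varepsilon_{\rm E}^{-3})$. In the worst case, one must therefore pay for a new quadratic model at every negative curvature step. For $1\le p<2$, the complexity is
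$$n^{3-2/p}\,\Delta L^2\varepsilon_{\rm E}^{-3}+n^{5/2-1/p}\,\Delta L\,\varepsilon_{\rm C}^{-1}\varepsilon_{\rm E}^{-1},$$
up to powers of $\log n$. It is attained by a trust-region method that recovers Hessian changes by compressed sensing. Because of the mixed term, meeting both criteria can then cost polynomially more than meeting each of them separately.

**Mathematics Subject Classification** 65K05 · 68Q17 · 90C56 · 90C60

## 1 Introduction

### 1.1 Problem description and motivation

Consider the minimization of $f:\mathbb R^n\to\mathbb R$, starting from $x_0$, when only values of $f$ are available. For $p\in[1,\infty]$, let $\|X\|_p$ be the $\ell_p$ norm of the singular values of a matrix $X$. The choices $p=1,2,\infty$ give the nuclear, Frobenius and operator norms.

**Assumption 1.1** The function $f$ is $C^2$, and $\|\nabla^2f(x)-\nabla^2f(y)\|_p\le L\|x-y\|$ for all $x,y$.

**Assumption 1.2** One has $f(x_0)-\inf f\le\Delta$.

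The case $p=\infty$ is the standard one, but smaller exponents are common. For instance, a quadratic plus a sum $\sum_i\phi_i(a_i^\top x)$ satisfies Assumption 1.1 with $p=1$ and $L=\sum_i\|\phi_i'''\|_\infty\|a_i\|^3$.

The goal is to find $x$ such that
$$\|\nabla f(x)\|\le\varepsilon_{\rm C}\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\ge-\varepsilon_{\rm E}.\tag{1.1}$$
Let $N_p(\varepsilon_{\rm C},\varepsilon_{\rm E})$ be the least number of evaluations with which some deterministic algorithm achieves (1.1) for every $f$ satisfying both assumptions. The algorithm may know all parameters, query arbitrary points adaptively, compute without limit, and return a point that it never queried. An infinite tolerance removes the corresponding criterion.

Gratton, Royer and Vicente [14] observed that second-order complexity bounds often entangle the two tolerances. By giving each criterion its own model and trust region, they obtained the iteration bound $\mathcal O(\max\{\varepsilon_{\rm C}^{-2},\varepsilon_{\rm E}^{-3}\})$, with and without derivatives. Their derivative-free implementation samples about $n^2/2$ new points for each second-order model. This leaves two questions. Is that expense necessary at every step, given that the Hessian changes little from one step to the next? And can the tolerances always be decoupled, so that (1.1) costs no more than its two parts?

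For deterministic direct-search and interpolation-based methods, evaluation bounds of order $n^5\varepsilon^{-3}$ are known at equal tolerances [13,17]. Accurate finite differences within cubic regularization [6,19] give $\mathcal O(n^2\max\{\varepsilon_{\rm C}^{-3/2},\varepsilon_{\rm E}^{-3}\})$. For the first-order criterion alone, the factor $n^2$ is not necessary, since reusing Hessians reduces it to $n^{3/2}$ [9]. Chen et al. obtain a further saving from reuse when gradients are available (see the account in [22]).

As for lower bounds, $\Omega(\varepsilon_{\rm C}^{-3/2}+\varepsilon_{\rm E}^{-3})$ queries are needed in high dimension even if Hessians are supplied [1,5]. A deterministic method needs $\Omega(n)$ gradient and Hessian-vector queries to leave one saddle point [10]. Lower bounds for first-order stationarity from function values are studied in [20]. To our knowledge, no earlier result multiplies the cost of a quadratic model by $\varepsilon_{\rm E}^{-3}$.

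### 1.2 Contribution and structure of the paper

Define
$$T=\frac{\Delta L^2}{\varepsilon_{\rm E}^3},\qquad\theta=\frac{L\varepsilon_{\rm C}}{\varepsilon_{\rm E}^2},\qquad\kappa=\max\{1,n^{1/p-1/2}\}.$$
We work in the range $\theta\in[1,\infty]$. It contains the usual choice $\varepsilon_{\rm E}=\sqrt{L\varepsilon_{\rm C}}$, as well as $\varepsilon_{\rm C}=\varepsilon_{\rm E}\le L$. If $T\ge C\kappa^2$ and $n\ge C\log^{17}T$, we prove that
$$c\,n^2T\left(\frac1{\kappa^2}+\frac1{\kappa\theta\log^8n}\right)\le N_p(\varepsilon_{\rm C},\varepsilon_{\rm E})\le C\,n^2T\left(\frac{\log^4(2\kappa)}{\kappa^2}+\frac{\log^2(2\kappa)}{\kappa\theta}\right).\tag{1.2}$$
Within this range, both questions are answered.

- For $p\ge2$, the complexity is $\Theta(n^2T)$, with no logarithmic gap. The lower bound holds even when the gradient criterion is dropped. No deterministic way of reusing points or updating models can avoid it.
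- For $p<2$, reuse does help. When $p=1$, the curvature criterion costs $n$ evaluations per step on average, up to logarithms.
- For $p<2$, the tolerances cannot be decoupled. The cost of (1.1) can exceed the sum of the two separate costs by a factor of order $\kappa^{1/3}/\log^{12}n$.

Section 2 presents the algorithm, and Sect. 3 bounds its cost. The lower bound is proved in Sect. 4 and discussed in Sect. 5. Appendix A constructs the functions that hide negative curvature from a given set of sample points.

### 1.3 Notation

The subscripts C and E follow [14]. An unmarked norm is Euclidean for vectors and spectral for matrices, and $\|X\|_F=\|X\|_2$. For $p\le2$ and matrices of order at most $n$,
$$\|X\|_p\le\kappa\|X\|_F,\qquad\|X\|_p\le\|X\|_1\le(\sqrt n/\kappa)\|X\|_p.\tag{1.3}$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

We use Gaussian hypercontractivity [16, Chapter 5]: a polynomial $Y$ of degree at most $r$ in Gaussian variables satisfies
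$$\|Y\|_{L^q}\le(q-1)^{r/2}\|Y\|_{L^2}\quad(q\ge2),\qquad\|Y\|_{L^2}\le3^r\|Y\|_{L^1}.\tag{1.4}$$
The second inequality follows from the first, with $q=4$, and Hölder's inequality.

## 2 A trust-region method based on anchored models

The method stores Hessian estimates at a few earlier iterates, called anchors. Each anchor has a radius of validity. When the iterate leaves that radius, the change in the Hessian is recovered from a number of samples proportional to the squared radius. A weak quadratic penalty ties the iterate to each anchor, so that every such update is paid for by a decrease in the objective.

The subproblem is regularized as in [8]. Compressed sensing was used to build quadratic models with sparse Hessians in [2]. Here the Hessian itself may be dense and of full rank.

### 2.1 Algorithmic framework

Let $C_0\ge1$ be the constant of Lemma 2.1 below. Set
$$J=\lceil\log_2\kappa\rceil,\qquad\delta=\frac{\varepsilon_{\rm E}}{4L},\qquad\zeta=\frac{\varepsilon_{\rm E}}{16(J+1)},\qquad R=\frac{\kappa\zeta}{3C_0L},$$
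and, for $0\le j\le J$,
$$R_j=2^{j-J}R,\qquad\mu_j=\frac{\min\{\varepsilon_{\rm E},\varepsilon_{\rm C}/R_j\}}{8(J+1)}.$$
Given anchors $z_0,\dots,z_J$, define
$$\Psi(x)=f(x)+\frac12\sum_{j=0}^J\mu_j\|x-z_j\|^2.$$

> **Algorithm 2.1: Anchored trust-region method**
>
> Set $x=z_0=\dots=z_J=x_0$. Set every $H_j$ to a symmetric estimate of $\nabla^2f(x_0)$ with error at most $\zeta$.
>
> 1. **Model.** Compute $g$ with $\|g-\nabla\Psi(x)\|\le\varepsilon_{\rm E}\delta/32$. Set $B=H_0+\sum_j\mu_jI$.
> 2. **Step.** Let $s$ minimize $g^\top s+\frac12s^\top(B+\frac12\varepsilon_{\rm E}I)s$ over $\|s\|\le\delta$. If $\|s\|<\delta$, return $x+s$. Otherwise replace $x$ by $x+s$.
> 3. **Anchor update.** If $\|x-z_j\|>R_j$ for some $j$, take the largest such $j$ and perform an *update of level $j$*:
>    - If $j=J$, compute a symmetric estimate $H$ of $\nabla^2f(x)$ with error at most $\zeta$.
>    - If $j<J$, compute a symmetric estimate $\hat X$ of $\nabla^2f(x)-\nabla^2f(z_{j+1})$ with error at most $\zeta$, and set $H=H_{j+1}+\hat X$.
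>    - Set $z_i=x$ and $H_i=H$ for all $i\le j$.
> 4. Go to Step 1.

### 2.2 Models

Function values are exact and $L$ is known, so finite differences can reach any prescribed accuracy. They give a gradient from $2n$ values, a number $a^\top\nabla^2f(x)a$ from three values, and a Hessian from $\mathcal O(n^2)$ values.

For the cheaper updates we need a known property of rank-one measurements [3,18]. We include its short proof.

**Lemma 2.1** *For every $m\ge n$, there are $a_1,\dots,a_m\in\mathbb R^n$ and $\gamma<\infty$ such that every symmetric $X$ satisfies*
$$\|X\|_F\le C_0\sqrt{n/m}\,\|X\|_1+\gamma\max_i|a_i^\top Xa_i|,$$
*where $C_0$ is an absolute constant.*

*Proof* Draw independent standard Gaussian vectors $a_i$. Let $\mathcal K=\{X=X^\top:\|X\|_F=1,\ \|X\|_1\le b\}$. For $X\in\mathcal K$, (1.4) gives $\mathbb E|a_i^\top Xa_i|\ge\sqrt2/9$. By symmetrization and contraction, with independent random signs $\epsilon_i$,
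$$\mathbb E\sup_{X\in\mathcal K}\Big(\mathbb E|a_1^\top Xa_1|-\frac1m\sum_i|a_i^\top Xa_i|\Big)\le\frac{2b}m\,\mathbb E\Big\|\sum_i\epsilon_ia_ia_i^\top\Big\|\le Cb\sqrt{n/m}.$$
The last step splits the sum by sign and uses $\mathbb E\|\sum_{i\le r}(a_ia_i^\top-I)\|\le C(\sqrt{nr}+n)$; see [21, Sect. 4.7].

Take $b=c\sqrt{m/n}$ with $c$ small. For some realization, the kernel of $X\mapsto(a_i^\top Xa_i)_i$ then misses $\mathcal K$. This proves the inequality on the kernel. The general case follows because the distance to the kernel is bounded by a multiple of $\max_i|a_i^\top Xa_i|$. □

**Lemma 2.2** *Let Assumption 1.1 hold. An update of level $j$ can be performed with at most $Cn^2(R_j/R)^2$ evaluations. At every execution of Step 1,*
$$\|x-z_j\|\le R_j\quad(0\le j\le J),\qquad\|B-\nabla^2\Psi(x)\|\le\varepsilon_{\rm E}/8.$$

*Proof* Step 3 enforces the distance bounds, and the cost claim is clear for $j=J$.

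Let $j<J$, which implies $p<2$. Since $j$ is maximal, $\|x-z_{j+1}\|\le R_{j+1}$. By (1.3), the matrix $X=\nabla^2f(x)-\nabla^2f(z_{j+1})$ satisfies
$$\|X\|_1\le b:=\frac{\sqrt n\,2^{j+1-J}\zeta}{3C_0}.$$
Take $m=\lceil4^{j+1-J}n^2\rceil$, so that $m\ge n^2/\kappa^2\ge n$. Estimate the numbers $a_i^\top Xa_i$ to accuracy $\eta$, using at most $6m$ evaluations. Choose a symmetric $\hat X$ with $\|\hat X\|_1\le b$ that fits these estimates to accuracy $\eta$. This convex problem is feasible, since $X$ solves it. Lemma 2.1 gives $\|\hat X-X\|\le2\zeta/3+2\gamma\eta$, which is at most $\zeta$ for small $\eta$.

By induction over the updates, $\|H_j-\nabla^2f(z_j)\|\le(J+1-j)\zeta$. Hence
$$\|B-\nabla^2\Psi(x)\|\le\varepsilon_{\rm E}/16+LR_0\le\varepsilon_{\rm E}/8.\qquad\square$$

### 2.3 Basic results for step acceptance

**Lemma 2.3** *Let Assumption 1.1 hold, and let $\theta\ge1$. If $\|s\|=\delta$, then $\Psi(x+s)\le\Psi(x)-\varepsilon_{\rm E}^3/(144L^2)$. If $\|s\|<\delta$, then $x+s$ satisfies (1.1).*

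*Proof* The optimal value of the subproblem is nonpositive. In the first case, Taylor's formula and Lemma 2.2 therefore give
$$\Psi(x+s)-\Psi(x)\le\varepsilon_{\rm E}\delta^2\left(-\tfrac14+\tfrac1{32}+\tfrac1{16}+\tfrac1{24}\right)\le-\varepsilon_{\rm E}\delta^2/9.$$

In the second case, $B\succeq-\frac12\varepsilon_{\rm E}I$ and $g+Bs=-\frac12\varepsilon_{\rm E}s$. Since $\sum_j\mu_j\le\varepsilon_{\rm E}/8$,
$$\nabla^2f(x+s)\succeq-\varepsilon_{\rm E}\left(\tfrac12+\tfrac18+\tfrac18+\tfrac14\right)I=-\varepsilon_{\rm E}I.$$
Moreover, $\|\nabla\Psi(x+s)\|\le\varepsilon_{\rm E}\delta(\frac12+\frac1{32}+\frac18+\frac18)$. The gradient of the penalty at $x+s$ has norm at most $(\varepsilon_{\rm C}+\varepsilon_{\rm E}\delta)/8$. Thus $\|\nabla f(x+s)\|\le\varepsilon_{\rm E}\delta+\varepsilon_{\rm C}/8\le\varepsilon_{\rm C}$. □

## 3 Worst case complexity

The function $\Psi$ controls both the number of steps and the number of updates.

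**Lemma 3.1** *Let Assumptions 1.1 and 1.2 hold, and let $\theta\ge1$. Algorithm 2.1 performs at most $144T+1$ iterations. The number of updates of level $j$ is at most*
$$16(J+1)\Delta\max\left\{\frac1{\varepsilon_{\rm E}R_j^2},\frac1{\varepsilon_{\rm C}R_j}\right\}.$$

*Proof* Consider $\Psi(x)$ with the current iterate and anchors. It starts at $f(x_0)$ and never falls below $\inf f$. Each nonterminal step decreases it as in Lemma 2.3. An update of level $j$ sets the penalty terms of index $i\le j$ to zero, and so decreases it by at least $\mu_jR_j^2/2$. The total decrease is at most $\Delta$. □

**Theorem 3.1** *Under the assumptions of Lemma 3.1, Algorithm 2.1 returns a point satisfying (1.1) after at most*
$$Cn^2\left(1+\frac{(J+1)^4\,T}{\kappa^2}+\frac{(J+1)^2\,T}{\kappa\theta}\right)$$
*function evaluations.*

*Proof* Initialization costs $\mathcal O(n^2)$. The gradients cost $\mathcal O(n(T+1))$, and $n\le n^2/\kappa^2$. By Lemmas 2.2 and 3.1, the updates cost at most
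$$Cn^2(J+1)\Delta\sum_{j=0}^J\left(\frac1{\varepsilon_{\rm E}R^2}+\frac{R_j}{\varepsilon_{\rm C}R^2}\right)\le Cn^2(J+1)\Delta\left(\frac{J+1}{\varepsilon_{\rm E}R^2}+\frac2{\varepsilon_{\rm C}R}\right).$$
Substituting the value of $R$ gives the result. □

## 4 A lower bound for all deterministic methods

We use a resisting oracle. Its basic task is to find a direction of negative curvature that is invisible to $cn^2$ function values. Many such tasks are posed, one after another, in the same coordinates. A binary counter, stored in the other coordinates, decides which task is active.

Chains of smooth gates come from [1,5]. A hierarchy of registers at growing length scales is used in [22] for first-order stationarity. The counter below must also work without any gradient criterion.

We assume $p\le2$ until Theorem 4.1. We also fix a parameter $\omega\in[1,\kappa]$. When $\omega=1$, only curvature drives the counter. When $\omega>1$, gradients drive it, and this produces the mixed term.

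### 4.1 Keys and masks

For a smooth function $\phi$ and $K\ge1$, set
$$[\phi]_{0,K}=\sup|\phi|,\qquad[\phi]_{1,K}=\sup\|\nabla\phi\|,$$
$$[\phi]_{2,K}=K^{-1}\sup\|\nabla^2\phi\|_p,\qquad[\phi]_{3,K}=K^{-1}\sup_{x,\ \|e\|=1}\|\partial_e\nabla^2\phi(x)\|_p.$$
Since $\|ab^\top\|_p=\|a\|\|b\|$ and $\|X\|\le\|X\|_p$, these quantities obey the same product and chain rule estimates as the derivatives of a function of one variable.

The next lemma is proved in Appendix A.

**Lemma 4.1** *There are absolute constants $c_0,d_0>0$ with the following property. Let $d_0\le d\le n$, and let $Z\subset\mathbb R^d$ be finite with $0\in Z$. Suppose that $\Lambda\ge\log(d|Z|)$, $1\le\omega\le\kappa$ and $\omega^2\Lambda^8\le\sqrt d$.*

*(a) There are a smooth function $t\ge0$ and a unit vector $v$ such that $t\le1/4$ on $Z$ and, on $\{t\le5\}$,*
$$v^\top\nabla^2t\,v\ge1,\qquad[t]_{j,\kappa/\omega}\le C\quad(1\le j\le3).$$

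*(b) If $|Z|\le c_0d^2$, the function in (a) can be chosen together with a smooth function $h$ such that $h=t$ on $Z$, $\|\nabla h(0)\|\le1$ and, on all of $\mathbb R^d$,*
$$\|\nabla^2h\|\le1/40,\qquad[h]_{j,\kappa}\le C\omega^{2-j}\quad(0\le j\le3).$$

*(c) There is a unit vector $v$ such that $t(z)=v^\top z-\|z\|^2/\sqrt d$ is at most $1/4$ on $Z$. On $\{-2\le t\le5\}$, one has $[t]_{j,\kappa}\le C$ for $1\le j\le3$.*

We call the functions $t$ *keys*, and $h$ a *mask*. The difference $h-t$ vanishes on $Z$, yet it has negative curvature wherever $t\le5$.

### 4.2 The family of objectives

Fix three smooth functions on $\mathbb R$:

- $\chi$ is nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
- $\pi$ is nonincreasing, constant on $(-\infty,-2]$ and zero on $[2,\infty)$, with $\pi'=-1$ on $[-1,1]$.
- $\beta$ is nondecreasing, zero on $(-\infty,1/2]$, convex on $(-\infty,4]$ and constant on $[5,\infty)$, with $\beta',\beta''\ge1$ on $[1,4]$.

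Set $K_1=1+\|\pi''\|_\infty+(1+2\|\pi\|_\infty)(\|\chi'\|_\infty+\|\chi''\|_\infty)$ and $E_\ell=2^{7\ell/8}$. Numbers $D_\ell>0$ and $\sigma_\ell\in(0,1/6]$ will be specified in (4.5). Define
$$\alpha_\ell(t)=a_\ell\int_{-\infty}^t\chi(s)\Big(1-\chi\big(1+\tfrac{s-3}{\sigma_\ell}\big)\Big)ds,\qquad\beta_\ell(t)=\beta(t)+\beta\big(1+\tfrac{t-3}{\sigma_\ell}\big),$$
where $a_\ell\in[1/3,1]$ makes $\alpha_\ell(\infty)=1$. The function $\alpha_\ell$ rises from $0$ to $1$ on $[1,3+\sigma_\ell]$ and is convex on $(-\infty,3]$. On $[3,3+\sigma_\ell]$,
$$\alpha_\ell''\ge-\|\chi'\|_\infty/\sigma_\ell,\qquad\beta_\ell''\ge\sigma_\ell^{-2}.\tag{4.1}$$
All these functions are locally constant outside $[-2,5]$. Derivative bounds on keys are therefore needed only where their values lie in that interval.

Let $m\ge1$, $d=\lfloor n/2\rfloor$ and $k=\lfloor n/(4m)\rfloor$. Write $x=(y,z)$ with $y\in\mathbb R^d$. Within $z$, reserve disjoint blocks $z_\ell,z_\ell'\in\mathbb R^k$ for $1\le\ell\le m$. We assume $k\ge\max\{d_0,1600\}$.

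Take a complete binary tree of height $m$. Its leaves have height $0$, and the left and right children of a node $\nu$ are $\nu0$ and $\nu1$.

Each leaf $\nu$ carries a key $t_\nu(y)$ and a mask $h_\nu(y)$ from Lemma 4.1(a,b). Set
$$P_\nu=\pi(t_\nu)-K_1\beta(t_\nu),\qquad F_\nu=\chi(t_\nu).$$

Each node $\nu$ of height $\ell\ge1$ carries two keys, $t_\nu(z_\ell)$ and $t'_\nu(z'_\ell)$. Each has the form $t(\cdot/(\omega\sqrt{E_\ell}))$, where $t$ comes from Lemma 4.1 applied in dimension $k$ with $1$ in place of $\omega$. We use part (a) if $\omega=1$, and part (c) if $\omega>1$. Writing $\alpha=\alpha_\ell(t_\nu)$, set
$$\begin{aligned}P_\nu={}&(1-\alpha)P_{\nu0}+\alpha\big[P_{\nu1}-D_\ell+E_\ell F_{\nu1}\pi(t'_\nu)\big]\\&+E_\ell\big[F_{\nu0}\pi(t_\nu)-K_1\beta_\ell(t_\nu)-K_1\beta(t'_\nu)\big],\\h_\nu={}&(1-\alpha)h_{\nu0}+\alpha h_{\nu1},\qquad F_\nu=\chi(t'_\nu).\end{aligned}\tag{4.2}$$
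Thus $t_\nu$ switches from the left subtree to the right one, and $F_\nu$ signals that both are finished. The objective is
$$f=P_{\rm root}+h_{\rm root}+\frac1{40}\big(\|y\|^2+\omega^{-2}\|z\|^2\big).\tag{4.3}$$

Call $x$ *acceptable* if $\nabla^2f(x)\succeq-\frac12I$ and, in the case $\omega>1$, also $\|\nabla f(x)\|\le1/(200\omega)$.

**Lemma 4.2** *At every acceptable point, $|h_\nu|\le C$ for all nodes $\nu$. The constant does not depend on the choice of $D_\ell$ and $\sigma_\ell$.*

*Proof* Each $h_\nu$ is a convex combination of leaf masks, with weights independent of $y$. For $\omega=1$, Lemma 4.1(b) gives the claim directly. For any $\omega$, it gives
$$\|\nabla_yh_\nu\|\le1+\|y\|/40,\qquad|h_\nu|\le1+\|y\|+\|y\|^2/80.\tag{4.4}$$
At heights $0$ and $1$, we have $\|\nabla_yP_\nu\|\le C$. At greater heights, $\nabla_yP_\nu$ is a convex combination of the corresponding gradients of the children. Hence $\|\nabla_yf\|\ge\|y\|/40-C$. If $\omega>1$, an acceptable point therefore has $\|y\|\le C$, and (4.4) concludes the proof. □

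Choose an absolute constant $K_2\ge\max\{1,\|\pi\|_\infty+3K_1\|\beta\|_\infty\}$ that also exceeds the constant of Lemma 4.2. Set
$$D_0=K_2,\qquad D_\ell=2D_{\ell-1}+3K_2E_\ell,\qquad\sigma_\ell=\frac{E_\ell}{2D_\ell}.\tag{4.5}$$
Then $\sigma_\ell\le1/6$ and, up to absolute factors, $D_\ell\asymp2^\ell$ and $\sigma_\ell\asymp2^{-\ell/8}$.

By (4.2), every $P_\nu$ of height $\ell$ takes its values in the interval $I_\ell$ defined by
$$I_0=[-K_2,K_2],\qquad I_\ell=I_{\ell-1}+[-D_\ell-K_2E_\ell,\ 2K_2E_\ell].\tag{4.6}$$
This interval contains $0$ and has length $2D_\ell$.

### 4.3 Regularity

**Lemma 4.3** *There are absolute constants $C_1\ge50$ and $C_2\ge1$ such that $\nabla^2f$ is $(C_1\kappa/\omega)$-Lipschitz in $\|\cdot\|_p$, and $f(0)-\inf f\le C_22^m$.*

*Proof* The gap bound follows from (4.4) and (4.6).

A key of height $\ell\ge1$ satisfies $[t]_{j,\kappa}\le C(\omega\sqrt{E_\ell})^{-j}$ for $1\le j\le3$. Consequently, keys of every height, including the leaves, satisfy $[t]_{j,\kappa/\omega}\le CE_\ell^{-j/2}$. Since $|\alpha_\ell^{(j)}|\le C\sigma_\ell^{1-j}$ and $|\beta_\ell^{(j)}|\le C\sigma_\ell^{-j}$, the chain rule gives
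$$[\alpha]_{j,\kappa/\omega}+\omega^j[\alpha]_{j,\kappa}\le C2^{-(2+5j)\ell/16},\qquad[\beta_\ell(t_\nu)]_{j,\kappa/\omega}\le C2^{-5j\ell/16}.$$

For $1\le j\le3$, let $b_j(\ell)$ be the largest value of $[P_\nu]_{j,\kappa/\omega}$ at height $\ell$. Put $b_0(\ell)=2^\ell$. When (4.2) is differentiated, the derivatives of order $j$ of $P_{\nu0}$ and $P_{\nu1}$ appear in a convex combination. Therefore
$$b_j(\ell)\le b_j(\ell-1)+C\sum_{i=1}^j2^{-(2+5i)\ell/16}\,b_{j-i}(\ell-1)+C2^{(14-5j)\ell/16}.$$
Starting from $b_j(0)\le C$, we obtain in turn
$$b_1(\ell)\le C2^{9\ell/16},\qquad b_2(\ell)\le C2^{\ell/4},\qquad b_3(\ell)\le b_3(\ell-1)+C2^{-\ell/16}.\tag{4.7}$$
In particular, $b_3(m)\le C$.

Similarly, let $r_j(\ell)$ be the largest value of $\omega^{j-2}[h_\nu]_{j,\kappa}$ at height $\ell$. Then $r_j(0)\le C$ and
$$r_j(\ell)\le r_j(\ell-1)+C2^{-\ell/4}\sum_{i<j}r_i(\ell-1).$$
Induction on $j$ gives $r_j(m)\le C$ for $0\le j\le3$. Together, these bounds yield $\|\partial_e\nabla^2f\|_p\le C\kappa/\omega$ for every unit vector $e$. □

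### 4.4 Location of the acceptable points

We first examine one block of the counter.

**Lemma 4.4** *Let $x$ be acceptable, and let $t$ be a key of height $\ell\ge1$. Suppose that, with all other blocks frozen at $x$, the function $P_{\rm root}+h_{\rm root}$ equals $-E_\ell\Gamma(t)$ plus a constant, where $\Gamma$ is smooth and nondecreasing. Then $t\ge-1$ at $x$, and the conditions*
$$t\le4,\qquad\Gamma'(t)\ge1,\qquad\Gamma''(t)\ge0\tag{4.8}$$
*do not all hold at $x$.*

*Proof* If $\omega=1$, then $t\ge0$. Under (4.8), the second derivative of $f$ along the direction $v$ of Lemma 4.1(a) is at most $-1+1/20$. This contradicts acceptability.

If $\omega>1$, let $\xi$ be the block divided by $\omega\sqrt{E_\ell}$. The gradient condition implies
$$\big\|\big(\tfrac1{20}+2\Gamma'(t)/\sqrt k\big)\xi-\Gamma'(t)v\big\|\le\tfrac1{200}.$$
Hence $\xi=sv+e$, where $\|e\|\le1/10$ and
$$s=\frac{\Gamma'(t)}{1/20+2\Gamma'(t)/\sqrt k}\in[0,\sqrt k/2].$$
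It follows that
$$t=s-\frac{s^2}{\sqrt k}+\Big(1-\frac{2s}{\sqrt k}\Big)v^\top e-\frac{\|e\|^2}{\sqrt k}\ge\frac s2-\frac15.$$
Thus $t\ge-1$. If $\Gamma'(t)\ge1$, then $s\ge10$, and so $t>4$. □

**Lemma 4.5** *Every acceptable point satisfies $F_{\rm root}=1$.*

*Proof* Fix an acceptable point $x$. Call a node $\nu$ of height $\ell$ *exposed* if, with the blocks of greater height frozen at $x$,
$$P_{\rm root}+h_{\rm root}=P_\nu+h_\nu+aE_\ell F_\nu+\text{constant}$$
for some $a\in[0,2\|\pi\|_\infty]$. The root is exposed. We show by induction on the height that every exposed node has $F_\nu(x)=1$.

By the choice of $K_1$, the function
$$\Gamma_a=-\pi+K_1\beta-a\chi$$
is nondecreasing, and it satisfies $\Gamma_a'\ge1$ and $\Gamma_a''\ge0$ on $[-1,2]$.

Suppose that $\nu$ is an exposed leaf. As a function of $y$, the objective is $-\Gamma_a(t_\nu)+h_\nu+\|y\|^2/40$ plus a constant. If $t_\nu\le2$ at $x$, its second derivative along $v$ is at most $-1+1/40+1/20<-1/2$. Hence $t_\nu>2$ and $F_\nu=1$.

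Now let $\nu$ be exposed with $\ell\ge1$. In the block $z_\ell$, Lemma 4.4 applies with
$$\Gamma=w\alpha_\ell-F_{\nu0}\pi+K_1\beta_\ell,$$
where
$$E_\ell w=D_\ell+P_{\nu0}-P_{\nu1}-E_\ell F_{\nu1}\pi(t_\nu')+h_{\nu0}-h_{\nu1}.$$
By (4.5), (4.6) and Lemma 4.2, we have $0\le E_\ell w\le2D_\ell$. Thus $0\le w\le1/\sigma_\ell$, and $\Gamma$ is nondecreasing. By (4.1) and the choice of $K_1$, we have $\Gamma'\ge1$ and $\Gamma''\ge0$ on $[1,3+\sigma_\ell]$. If $F_{\nu0}=1$, the same inequalities hold on $[-1,1]$.

Lemma 4.4 leaves two possibilities: either $t_\nu>3+\sigma_\ell$, or $t_\nu<1$ and $F_{\nu0}\ne1$. In the second case $\alpha=0$, and (4.2) shows that $\nu0$ is exposed, because $E_\ell\le2E_{\ell-1}$. This contradicts the induction hypothesis.

Therefore $\alpha=1$ and $\pi(t_\nu)=0$. Now $\nu1$ is exposed, so $F_{\nu1}=1$. In the block $z'_\ell$, Lemma 4.4 then applies with $\Gamma=\Gamma_a$. It gives $t'_\nu>2$, and hence $F_\nu=1$. □

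### 4.5 The resisting oracle

Let $N=\lfloor c_0d^2\rfloor-1$, with $n$ large enough that $N\ge1$. Assume that
$$\omega^2(3\log d)^8\le\sqrt d,\qquad\log^8\!\big(k(2^mN+1)\big)\le\sqrt k.\tag{4.9}$$
We may take $c_0\le1$, so these conditions justify all the applications of Lemma 4.1 below.

**Lemma 4.6** *For any deterministic rule that generates $2^mN$ queries, the keys and masks can be chosen so that $F_{\rm root}=0$ at all of its queries to $f$.*

*Proof* Number the leaves from left to right. Divide the queries into $2^m$ consecutive epochs of length $N$, one for each leaf. Make the choices as follows, always adding $0$ to the set $Z$.

- Choose the key and mask of a leaf at the end of its epoch. The set $Z$ consists of the $y$-blocks of the queries in that epoch.
- For an inner node $\nu$, choose $t_\nu$ at the end of the last epoch of $\nu0$, and $t'_\nu$ at the end of the last epoch of $\nu1$. The set $Z$ consists of the corresponding rescaled blocks of all queries made so far.

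We must check that each query can be answered before the later choices are made. Let $x$ be a query in epoch $i$. We claim that, for every node $\nu$ whose subtree contains leaf $i$, one has $F_\nu(x)=0$, and $(P_\nu+h_\nu)(x)$ depends only on choices made before epoch $i$.

At leaf $i$, we have $h_\nu=t_\nu\in[0,1/4]$ at $x$. Hence $F_\nu=0$ and $P_\nu+h_\nu=\pi(0)$.

At an ancestor $\nu$, we have $t'_\nu\le1/4$ at $x$, so $F_\nu=\beta(t'_\nu)=0$. There are two cases.

- If leaf $i$ belongs to the left subtree, then $t_\nu\le1/4$ and $F_{\nu0}=0$. Thus $P_\nu+h_\nu=P_{\nu0}+h_{\nu0}$ at $x$.
- If it belongs to the right subtree, then $t_\nu$ and the whole left subtree are already fixed. Also $F_{\nu1}=0$, so the term containing $\pi(t'_\nu)$ vanishes. The only remaining quantity in (4.2) is $(P_{\nu1}+h_{\nu1})(x)$.

The claim follows by induction on the height. All answers therefore agree with the function obtained at the end. □

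**Theorem 4.1** *There are absolute constants $c,C>0$ such that, if $p\in[1,\infty]$, $\theta\in[1,\infty]$, $T\ge C\kappa^2$ and $n\ge C\log^{17}T$, then*
$$N_p(\varepsilon_{\rm C},\varepsilon_{\rm E})\ge c\,n^2T\left(\frac1{\kappa^2}+\frac1{\kappa\theta\log^8n}\right).$$

*Proof* Since $\|X\|_p\le\|X\|_F$ for $p\ge2$, it suffices to treat $p\le2$. Set
$$\omega^2=\max\left\{1,\frac{3^{-9}\kappa}{\theta\log^8n}\right\},\qquad L_0=\frac{C_1\kappa}\omega.$$
Then $1\le\omega\le\kappa$. Let $m$ be the largest integer such that $8C_2L_0^2\,2^m\le T$. For $C$ large, $1\le m\le\log_2T$. The conditions (4.9) and the lower bound on $k$ follow from $\kappa\le\sqrt n$ and $n\ge C\log^{17}T$.

Given $f$ as in (4.3), define
$$\tilde f(x)=2\varepsilon_{\rm E}b^2f\big((x-x_0)/b\big),\qquad b=2\varepsilon_{\rm E}L_0/L.$$
By Lemma 4.3, $\tilde f$ satisfies Assumptions 1.1 and 1.2.

Suppose that $x$ satisfies (1.1) for $\tilde f$. At $(x-x_0)/b$, we then have $\nabla^2f\succeq-\frac12I$. If $\omega>1$, then $\theta\le\kappa/\omega^2$, and so also
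$$\|\nabla f\|\le\frac{\theta}{4L_0}\le\frac1{4C_1\omega}\le\frac1{200\omega}.$$
The point $(x-x_0)/b$ is thus acceptable.

Consider an algorithm that uses fewer than $2^mN$ evaluations. Append its output as one more query, and pad the list to length $2^mN$. By Lemmas 4.5 and 4.6, the output violates (1.1) for some $\tilde f$. Hence
$$N_p(\varepsilon_{\rm C},\varepsilon_{\rm E})\ge2^mN\ge c\,n^2T\omega^2/\kappa^2,$$
which gives the stated bound. □

Theorems 3.1 and 4.1 prove (1.2). They also settle the question of decoupling in this range.

**Corollary 4.1** *Let the assumptions of Theorem 4.1 hold.*

*(i) If $p\ge2$, both $N_p(\varepsilon_{\rm C},\varepsilon_{\rm E})$ and $N_p(\infty,\varepsilon_{\rm E})$ are $\Theta(n^2\Delta L^2\varepsilon_{\rm E}^{-3})$.*

*(ii) If $p<2$ and $\theta=\kappa^{2/3}$, then*
$$N_p(\varepsilon_{\rm C},\varepsilon_{\rm E})\ge\frac{c\,\kappa^{1/3}}{\log^{12}n}\Big(N_p(\varepsilon_{\rm C},\infty)+N_p(\infty,\varepsilon_{\rm E})\Big).$$

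*Proof* Part (i) is (1.2) with $\kappa=1$.

For (ii), Theorem 3.1 gives $N_p(\infty,\varepsilon_{\rm E})\le Cn^2T\kappa^{-2}\log^4n$. To bound $N_p(\varepsilon_{\rm C},\infty)$, apply the same theorem with curvature tolerance $\sqrt{L\varepsilon_{\rm C}}$. This replaces $(T,\theta)$ by $(T/\kappa,1)$ and gives the same bound. On the other hand, Theorem 4.1 gives $N_p(\varepsilon_{\rm C},\varepsilon_{\rm E})\ge cn^2T\kappa^{-5/3}/\log^8n$. □

## 5 Discussion

Under the standard smoothness assumption, the order $n^2$ spent on each second-order model in [14] cannot be reduced by a deterministic method, even on average over a worst-case run. This remains true if the gradient must also be Lipschitz, as in [14]. Indeed, for $p=2$, (4.7) and the bounds on the masks show that the hard instances satisfy
$$\|\nabla^2\tilde f\|\le C\varepsilon_{\rm E}T^{1/4}=C(\Delta L^2\varepsilon_{\rm E})^{1/4}.$$
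For fixed smoothness constants, randomized methods achieve $n(\varepsilon_{\rm C}^{-2}+\varepsilon_{\rm E}^{-7/2})$ up to logarithms [23]. The restriction to deterministic methods is therefore essential.

The mixed term has a simple interpretation. A Hessian estimate can be updated cheaply over distances up to about $R$. The curvature tolerance allows a penalty that charges about $\varepsilon_{\rm E}R^2$ for travelling that far. The gradient tolerance caps this charge at about $\varepsilon_{\rm C}R$. Theorem 4.1 shows that no deterministic method avoids this cap, up to logarithms. This differs from the product $\varepsilon_{\rm C}^{-2}\varepsilon_{\rm E}^{-1}$ of [7], which was removed in [14].

Some cases remain open here. Our bounds do not determine the complexity when $\theta<1$, or when $n$ is below the polylogarithmic threshold. For $p<2$, logarithmic gaps remain. Algorithm 2.1 uses $L$ and exact function values, and we have not tried to optimize any constant.

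## A Construction of the keys and masks

We first hide a rank-one matrix from prescribed linear measurements. Averaging a projection in this way is a standard argument for Gelfand widths; see [4,15] for the widths of Schatten classes.

**Lemma A.1** *Let $d\ge8$ and $\Lambda\ge2$. Let $\mathcal U$ be a subspace of the symmetric $d\times d$ matrices, with orthogonal projector $\Pi$. Let $V\subset\mathbb R^d$ have at most $e^{2\Lambda}$ elements. There is a unit vector $v$ such that $W=\Pi(vv^\top)$ satisfies*
$$\|W\|_F\le\frac{C\sqrt{\dim\mathcal U+d}}d,\qquad|v^\top a|+\|Wa\|\le\frac{C\Lambda}{\sqrt d}\|a\|\quad(a\in V).$$

*Proof* Draw $\xi\sim\mathcal N(0,I/d)$ and set $G=\Pi(\xi\xi^\top)$. For symmetric $X$,
$$\mathbb E(\xi^\top X\xi)^2=d^{-2}\big(2\|X\|_F^2+(\operatorname{tr}X)^2\big).$$
Summing over an orthonormal basis of $\mathcal U$ gives $\mathbb E\|G\|_F^2\le(2\dim\mathcal U+d)/d^2$. Summing instead over $X=\Pi(\frac12(e_ia^\top+ae_i^\top))$, $1\le i\le d$, gives
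$$\mathbb E\|Ga\|^2\le d^{-2}\big(2d\|a\|^2+\|\Pi(I)a\|^2\big)\le3\|a\|^2/d,$$
because $\|\Pi(I)\|_F\le\sqrt d$.

Apply (1.4), with $q=4\Lambda$, to the quartic polynomial $(\xi^\top a)^2+\|Ga\|^2$. By Markov's inequality, this polynomial exceeds $C\Lambda^2\|a\|^2/d$ with probability at most $e^{-4\Lambda}$. Also, $\|G\|_F^2\le10\,\mathbb E\|G\|_F^2$ with probability at least $9/10$, and $\|\xi\|\ge1/2$ with probability at least $1/2$. By a union bound, some $\xi$ satisfies all these requirements. Take $v=\xi/\|\xi\|$. □

The sample points may be arbitrarily far apart. We therefore apply Lemma A.1 in coordinates centred at a smooth local average of them.

*Proof of Lemma 4.1* Since $\Lambda\ge\log d_0$, any error of order $\Lambda^{-1/2}$ can be made small by increasing $d_0$.

**Local coordinates.** Set $\rho=\sqrt d/\Lambda^3$, so that $\rho\ge\omega^2\Lambda^5$. Define
$$S(y)=-\log\sum_{z\in Z}e^{-\|y-z\|^2/(2\rho^2)},\qquad w_z(y)=e^{S(y)-\|y-z\|^2/(2\rho^2)},$$
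$$u(y)=\rho^2\nabla S(y)=y-\sum_{z\in Z}w_z(y)z.$$
The weights $w_z$ sum to one, and $S\le0$ on $Z$. The estimates (A.1)–(A.5) below are made on $\{S\le2\}$.

Splitting the sum at distance $4\rho\sqrt\Lambda$, and using $|Z|\le e^\Lambda$, gives
$$\sum_zw_z\|y-z\|^j\le C(\rho\sqrt\Lambda)^j\qquad(1\le j\le4).\tag{A.1}$$
In particular, $\|u\|\le C\rho\sqrt\Lambda$. The Jacobian of $u$ is $I-\Sigma$, where
$$\Sigma=\frac1{2\rho^2}\sum_{z,z'}w_zw_{z'}(z-z')(z-z')^\top.$$
Thus $\rho^2\Sigma$ is the covariance matrix of the distribution $(w_z)$. The first and second derivatives of $\Sigma$ are its third and fourth cumulant tensors, divided by $\rho^4$ and $\rho^6$. By (A.1), for unit vectors $e,e'$,
$$\|\Sigma\|_1\le C\Lambda,\qquad\|\partial_e\Sigma\|_1\le\frac{C\Lambda^{3/2}}\rho,\qquad\|\partial_e\partial_{e'}\Sigma\|_1\le\frac{C\Lambda^2}{\rho^2}.\tag{A.2}$$
Since $\nabla S=u/\rho^2$, it follows that
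$$\|\nabla S\|\le\frac C{\omega\Lambda},\qquad\|\nabla^2S\|_F\le\frac C{(\omega\Lambda)^2},\qquad\|\partial_e\nabla^2S\|_F\le\frac C{\omega^3}.\tag{A.3}$$

**Quadratic forms in $u$.** Apply Lemma A.1 with $V$ consisting of the vectors $u(z)$ and the nonzero differences $z-z'$, for $z,z'\in Z$. For part (a) alone, take $\mathcal U=\{0\}$. For part (b), take
$$\mathcal U=\operatorname{span}\{u(z)u(z)^\top:z\in Z\}.$$
Let $\gamma\in(0,1]$ be a small absolute constant, fixed below. With $c_0$ small and $d_0$ large, we have $\|W\|_F\le\gamma$.

For $A\in\{vv^\top,W,W^2\}$, Lemma A.1 and the formula for $\Sigma$ give
$$\|A\Sigma\|_1\le C\Lambda^2/\sqrt d,\qquad\|Au(z)\|\le C\Lambda^{-3/2}\quad(z\in Z).\tag{A.4}$$
Let $q_A=u^\top Au$, and write $D\Sigma[a]$ for the derivative of $\Sigma$ in the direction $a$. By symmetry of the cumulant tensors,
$$\nabla q_A=2(I-\Sigma)Au,\qquad\nabla^2q_A=2(I-\Sigma)A(I-\Sigma)-2D\Sigma[Au],$$
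$$\begin{aligned}-\tfrac12\partial_e\nabla^2q_A={}&D\Sigma[e]A(I-\Sigma)+(I-\Sigma)A\,D\Sigma[e]\\&+D\Sigma[A(I-\Sigma)e]+D^2\Sigma[e,Au].\end{aligned}$$
Wherever $\|Au\|\le3\omega$, the bounds (A.1), (A.2) and (A.4) therefore imply
$$\|\nabla q_A-2Au\|+\|\nabla^2q_A-2A\|_1\le C\Lambda^{-1/2},\qquad\|\partial_e\nabla^2q_A\|_1\le C\omega^{-2}.\tag{A.5}$$

**Part (a).** Define
$$t=(v^\top u)^2+6\chi(S).$$
On $Z$, (A.4) gives $t=(v^\top u)^2\le C\Lambda^{-3}\le1/4$. Where $t\le5$, we have $S<2$ and $|v^\top u|\le3$. There, (A.3) and (A.5) give
$$\|\nabla t\|\le C,\qquad\|\nabla^2t-2vv^\top\|\le C\Lambda^{-1/2}\le1.$$
They also show that each of $\nabla^2t$ and $\partial_e\nabla^2t$ is the sum of a matrix of nuclear norm at most $C$ and a matrix of Frobenius norm at most $C\omega^{-2}$. By (1.3), their $p$-norms are at most $C(1+\kappa/\omega^2)\le C\kappa/\omega$.

**Part (b).** Put
$$\phi_1=\frac{q_W}{\omega^2},\qquad\phi_2=\frac{q_{W^2}}{\gamma\omega^2},\qquad\phi_3=S,$$
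and define
$$h=\omega^2\big(\pi(0)-\pi(\phi_1)\big)\big(1-\chi(\phi_2)\big)\big(1-\chi(\phi_3)\big).$$
On the support of $h$, we have $S\le2$ and $\|Wu\|\le\sqrt{2\gamma}\,\omega$, and hence $\|W^2u\|\le\gamma\sqrt{2\gamma}\,\omega$. For $d_0$ large in terms of $\gamma$, (A.3) and (A.5) give on this support, for $i=1,2,3$,
$$\|\nabla\phi_i\|\le\frac{C\sqrt\gamma}\omega,\qquad\|\nabla^2\phi_i\|_F\le\frac{C\gamma}{\omega^2},\qquad\|\partial_e\nabla^2\phi_i\|_F\le\frac C{\gamma\omega^3},$$
with $C$ independent of $\gamma$. The chain rule yields $\|\nabla^2h\|_F\le C\gamma$. Fix $\gamma$ so that this is at most $1/40$. The chain rule and (1.3) also yield $[h]_{j,\kappa}\le C\omega^{2-j}$ for $0\le j\le3$.

For $z\in Z$, the matrix $u(z)u(z)^\top$ belongs to $\mathcal U$. Therefore
$$q_W(z)=(v^\top u(z))^2=t(z)\in[0,1/4].$$
By (A.4), $\phi_2(z)<1$, and we know that $\phi_3(z)\le0$. Hence $h=q_W$ in a neighbourhood of $z$, and so $h=t$ on $Z$. Since $0\in Z$, (A.4) and (A.5) give $\|\nabla h(0)\|\le C\Lambda^{-1/2}\le1$.

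**Part (c).** Apply Lemma A.1 with $V=Z$ and $\mathcal U=\{0\}$. Since $\Lambda\le d^{1/16}$, we obtain $|v^\top z|\le d^{-1/4}\|z\|$ on $Z$. Writing $r=d^{-1/4}\|z\|$, we get $t(z)\le r-r^2\le1/4$. Finally,
$$\|\nabla t\|^2=1-4t/\sqrt d,\qquad\|\nabla^2t\|_F=2,$$
and the third derivative vanishes. With (1.3), this gives the stated bounds. □
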